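\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,array,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\def\dotle{\mathrel{\dot{\le}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Beyond the Min-Entropy Exponent: Universal Simulation of\\ Finite Random Variables from Memoryless Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a non-degenerate distribution $Q_Y$ with finite support can be simulated by a deterministic function of $n$ i.i.d.\ samples, when all that is known about the seed distribution is that no atom is heavier than $\rho$. The method of types gives the error $\rho^{n+o(n)}$, which is optimal for continuous targets. We show that for finite targets it can be improved exponentially whenever $1/\rho$ is not an integer. We determine the optimal error exponent for every $\rho$, provided that the probabilities of $Q_Y$ do not all have terminating expansions in a certain base depending on $\rho$. The exponent is a staircase whose steps $\log2,\log3,\dots$ are joined by explicit arcs. For a fair bit and $1/3\le\rho\le0.48$ it is $\log 3$, and for every finite target it is asymptotic to $\frac{\pi^2}{2}(1-\rho)$ as $\rho\to1$. For targets with an irrational probability, we also characterize the exponent functions of $\rho$ that one sequence of simulators can achieve. Finally, for a coin with unknown bias in $[1-\rho,\rho]$, we show that parity is a minimax simulator of a fair bit for all $n$ if and only if $\rho(1-\rho)/(2\rho-1)^2$ is an algebraic integer whose other conjugates lie in $[-1/4,0]$.
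\end{abstract}

\section{Introduction}

Adding independent random variables washes out the details of their distribution. On the real line this is the Central Limit Theorem. Modulo $2$ it is the fact that the parity of $n$ tosses of a coin with bias $p$ is within $\frac12|2p-1|^n$ of a fair bit. In both cases one function simulates a target from a whole class of seed distributions, and in this sense it is universal. Yu \cite{yu} asked how fast the error of universal simulation can decay when arbitrary functions are allowed, and whether it decays more slowly than when the seed distribution $P_X$ is known.

For a continuous target and an i.i.d.\ seed whose heaviest atom has mass $\rho>0$, the answer in \cite[Cor.~2.1 and 3.1]{yu} is that both errors are $\rho^{n+o(n)}$. The obstruction is the most likely input sequence, which leaves an atom of mass $\rho^n$ in the output. A target with finite support, such as a fair bit or a die, can absorb this atom. For such targets \cite{yu} gives a better bound when $P_X$ is known, but for unknown $P_X$ it gives only the bound $\rho^{n+o(n)}$ and no converse. This paper addresses that case.

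Generating a finite random variable from an unknown source goes back to von Neumann \cite{vn} and Elias \cite{elias}. Their outputs are exact, at the price of a variable input or output length; see \cite{sw} for optimal schemes of this kind. Fixed-length universal generation at a positive rate is studied in \cite{hayashi}. These schemes, like the one in \cite{yu}, treat each type class separately. Fixed-length post-processing of slightly biased bits is studied in \cite{dichtl}, and \cite{bbeg} determines when an exponentially small error is possible for adversarially switched dice. For a \emph{known} coin, N\"aslund and Russell \cite{nr} showed that the least bias of an output bit depends on the arithmetic nature of the input bias.

The output probabilities of a simulator are polynomials in $P_X$ with integer coefficients. The closest mathematical work is therefore on Bernstein's problem of approximating a constant by integer polynomials on a subinterval of $(0,1)$. For symmetric intervals and non-dyadic constants, Trigub found the geometric rate, which is the larger of $1/2$ and a Chebyshev rate \cite{trigub}; see also \cite{ferguson,gl}. The same competition between denominators and Chebyshev growth appears below. Our problem differs in two ways. The number of variables is unbounded. Also, each coefficient counts sequences in a type class, so it must lie between zero and a multinomial coefficient. The second constraint changes the exponent even for a coin.

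Two examples show what the answer looks like. If no atom of the seed is heavier than $0.48$, then every finite target can be simulated with error $3^{-n+o(n)}$ instead of $0.48^{n+o(n)}$. For a fair bit, even a known fair three-sided die does no better. If the seed may be almost deterministic, the optimal exponent is asymptotically $\pi^2/2\approx4.93$ times the exponent $\log(1/\rho)$ of \cite{yu}. The gain comes from letting the rounding errors of different type classes cancel, for all seeds at once. Our main step shows that the only obstructions to this cancellation come from seeds with $k$ equal atoms and a diffuse remainder, $k=1,2,\dots$. Each $k$ gives an extremal problem in one complex variable.

\subsection{Problem Formulation}

We use the setting of \cite{yu}. A simulator is a Borel map $f_n:\R^n\to\R$. Its error for the seed distribution $P_X$ and the target $Q_Y$ is
\[
\Delta_n(P_X):=\left|P_X^n\circ f_n^{-1}-Q_Y\right|_\theta ,
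\]
where $\theta$ denotes the total variation (TV) or the Kolmogorov--Smirnov (KS) distance. We prove achievability for TV and converses for KS, so every result holds for both. Logarithms are natural, and $a_n\dotle b_n$ means $a_n\le e^{o(n)}b_n$. We write $\|P_X\|_\infty:=\max_xP_X(\{x\})$, so that the min-entropy is $-\log\|P_X\|_\infty$. The uniform distribution on $[k]:=\{1,\dots,k\}$ is $U_k$.

\begin{defn}
A target $Q_Y$ is \emph{finite} if its support $\mathcal Y\subset\R$ is finite and has at least two points. It is \emph{$k$-adic} if all its probabilities belong to $\Z[1/k]=\{a/k^j:a\in\Z,\ j\ge0\}$.
\end{defn}

No finite target is $1$-adic. A fair bit is $k$-adic exactly for even $k$. A target with an irrational probability is not $k$-adic for any $k$.

\begin{defn}
A \emph{profile} is a non-increasing function $E:(0,1]\to[0,\infty)$. It is \emph{achievable} for $Q_Y$ if there is one sequence of simulators such that $\Delta_n(P_X)\dotle e^{-nE(\rho)}$ for every $\rho$ and every distribution $P_X$ on $\R$ with $\|P_X\|_\infty\le\rho$.
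\end{defn}

\begin{defn}
For $0<\rho<1$, the \emph{optimal universal exponent} $E^*(\rho,Q_Y)$ is the supremum of all $c$ for which the profile $c\,1_{(0,\rho]}$ is achievable.
\end{defn}

As in \cite{yu}, the $o(n)$ term may depend on $P_X$. On a fixed finite alphabet our bounds are uniform (Remark \ref{rem:finite}). Table \ref{tab} lists the exponents.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Range of $\rho$ & Lower bound on $E^*$ for all finite $Q_Y$ & Exact if $Q_Y$ is\\
\hline\hline
$\frac1{k+1}\le\rho\le\frac{4(k+1)}{(2k+1)^2}$, $k\ge2$ & $\log(k+1)$ & not $(k+1)$-adic\\
\hline
$\frac{4(k+1)}{(2k+1)^2}\le\rho\le\frac1k$, $k\ge2$ & $\log\frac1\rho+2\log\left(1+\sqrt{1-k\rho}\right)$ & not $k$-adic\\
\hline
$\rho>\frac12$, $\gamma_\pi(\rho)>\log2$ & $\log2$ & not $2$-adic\\
\hline
$\rho>\frac12$, $\gamma_\pi(\rho)\le\log2$ & $\gamma_\pi(\rho)$ & any finite target\\
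\hline
\end{tabular}
\caption{\label{tab}The exponents in Theorems \ref{thm:high} and \ref{thm:low}. The function $\gamma_\pi$ is computed in Proposition \ref{prop:free}.}
\end{table}

We will often use two classical facts. Let $g_I$ be the Green function of a non-degenerate compact interval $I$, with pole at infinity. It is continuous on $\C$ and vanishes on $I$, and
\begin{equation}
\cosh g_{[0,s]}(z)=\frac{|z|+|z-s|}{s},\qquad e^{g_{[0,s]}(1)}=\frac{(1+\sqrt{1-s})^2}{s}\qquad(0<s\le1).\label{eq:green}
\end{equation}

\begin{lem}\label{lem:basic}
(a) If $u$ is subharmonic on $\C$ and $u(z)\le\log^+|z|+O(1)$, then $u\le\max_Iu+g_I$. This applies to $u=\frac1n\log|B|$ for a polynomial $B$ of degree at most $n$.

(b) If $\deg B_n\le n$ and $|B_n(t)|\dotle e^{-cn}$ for almost every $t\in I$, then $\max_I|B_n|\dotle e^{-cn}$.
\end{lem}

\begin{proof}
Part (a) is the Bernstein--Walsh inequality, that is, the maximum principle for $u-g_I$ \cite{ransford}. In (b), for each $\epsilon>0$ the measure of $\{t\in I:|B_n(t)|\le e^{-(c-\epsilon)n}\}$ tends to $|I|$. The Remez inequality \cite[Sec.~5.1]{be} then gives $\max_I|B_n|\dotle e^{-(c-\epsilon)n}$.
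\end{proof}

\section{Universal Simulation from a Stationary Memoryless Process}

We first describe the achievable profiles. We then compute $E^*$, separately for $\rho\le1/2$ and $\rho>1/2$.

\subsection{Arbitrary seed distributions}

Let $\mathcal U$ be the set of subharmonic functions $u$ on $\C$ such that
\[
u(z)\le\log\left(|z|+|1-z|\right)\quad\text{for all }z\in\C .
\]
For a profile $E$ and an integer $k\ge1$, consider the condition
\begin{equation}
\text{some }u\in\mathcal U\text{ has }\quad u(1)\ge-\log k\quad\text{and}\quad\max_{[0,t]}u\le-E(t/k)\ \text{ for all }t\in(0,1].\tag{$\mathrm C_k$}
\end{equation}

\begin{thm}\label{thm:region}
Let $E$ be a profile.

(a) If $(\mathrm C_k)$ holds for all $k\ge1$, then $E$ is achievable for every finite target.

(b) If $E$ is achievable for a finite target that is not $k$-adic, then $(\mathrm C_k)$ holds.

In particular, for a finite target with an irrational probability, $E$ is achievable if and only if $(\mathrm C_k)$ holds for all $k\ge1$.
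\end{thm}

Part (a) rests on a rounding result for a finite alphabet $[m]$, $m\ge2$. A \emph{form} is a homogeneous polynomial with real coefficients. Fix finitely many numbers $c_j\ge0$ and compact convex sets $K_j$ of distributions on $[m]$, each with non-empty interior in the simplex. For a form $F(z_1,\dots,z_m)$ of degree $n$, put
\begin{equation}
\|F\|_0:=\max_{z\in\C^m,\ \|z\|_1=1}|F(z)|,\qquad
\|F\|:=\max\Big\{\|F\|_0,\ \max_j\,e^{c_jn}\max_{K_j}|F|\Big\}.\label{eq:norm}
\end{equation}
Both norms are submultiplicative. For $S\subseteq[m]$ write $z_S:=\prod_{i\in S}z_i$ and $r_S:=\sum_{i\notin S}z_i$.

\begin{prop}\label{prop:round}
Suppose that for each non-empty $S\subseteq[m]$ there are forms $G_{S,N}$, $N\ge1$, of degree $N|S|$ in the variables $(z_i)_{i\in S}$ and $r_S$, such that $G_{S,N}=z_S^N$ when $r_S=0$ and $\|G_{S,N}\|\le e^{o(N)}$. Then for every finite target there are simulators $f_n:[m]^n\to\mathcal Y$ with $\max_{K_j}\Delta_n\dotle e^{-c_jn}$ for all $j$.
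\end{prop}

The forms $G_{S,N}$ will be built from the next lemma. Proposition \ref{prop:round} and Lemma \ref{lem:forms} are proved in Appendices \ref{app:round} and \ref{app:forms}.

\begin{lem}\label{lem:forms}
Let $u\in\mathcal U$ and $u(1)\ge-\log k$. There are forms $h_N(x,r)$ of degree $N$ with $h_N(x,0)=x^N$ such that
\[
\max_{\substack{(x,r)\in\C^2\\ k|x|+|r|=1}}|h_N(x,r)|\le e^{o(N)},\qquad
\max_{t\in I}|h_N(t/k,1-t)|\le\exp\Big(N\max_Iu+o(N)\Big)
\]
for every non-degenerate compact interval $I\subseteq[0,1]$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:region}]
\textbf{Finite alphabets.} Fix $m$ and finitely many numbers $\rho_j\in(1/m,1)$. Let $K_j$ be the set of distributions $P$ on $[m]$ with $\|P\|_\infty\le\rho_j$, and let $c_j=E(\rho_j)$. For $|S|=k$, apply Lemma \ref{lem:forms} to the function in $(\mathrm C_k)$ and set
\begin{equation}
G_{S,N}(z):=\prod_{i\in S}h_N(z_i,r_S).\label{eq:product}
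\end{equation}
This equals $z_S^N$ when $r_S=0$. By the arithmetic--geometric mean inequality,
\begin{equation}
\prod_{i\in S}\left(k|z_i|+|r_S|\right)\le\Big(\sum_{i\in S}|z_i|+|r_S|\Big)^k\le\|z\|_1^k .\label{eq:amgm}
\end{equation}
Hence $\|G_{S,N}\|_0\le e^{o(N)}$.

If $z\in K_j$, then $z_i\le\rho_j$ and $r_S\ge1-k\rho_j$. So $(z_i,r_S)=(kz_i+r_S)\,(t_i/k,1-t_i)$ for some $t_i\in[0,\min\{1,k\rho_j\}]$. On this interval $u\le-E(\min\{1/k,\rho_j\})\le-c_j$. Therefore
\[
|h_N(z_i,r_S)|\le(kz_i+r_S)^Ne^{-c_jN+o(N)} .
\]
Multiplying over $i\in S$ and using \eqref{eq:amgm} again gives $\|G_{S,N}\|\le e^{o(N)}$. Proposition \ref{prop:round} now yields simulators with $\max_{K_j}\Delta_n\dotle e^{-nE(\rho_j)}$.

\textbf{Real-valued seeds.} Enumerate the rationals in $(0,1)$ as $\rho_1,\rho_2,\dots$. Choose an increasing sequence $n_m$ such that for $n\ge n_m$ some simulator on $[m]^n$ has error at most $e^{-n(E(\rho_j)-1/m)}$ on $K_j$, for all $j\le m$ with $\rho_j>1/m$. For $n_m\le n<n_{m+1}$, apply this simulator after quantizing each sample. The cells of the quantizer are $m-1$ equal subintervals of $[-\sqrt m,\sqrt m]$ and the complement of that interval. The quantized distribution $P^{(m)}$ satisfies $\|P^{(m)}\|_\infty\to\|P_X\|_\infty$.

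Let $\|P_X\|_\infty\le\rho$ and $0<s<1$, and pick $\rho_j\in(s\rho,\rho)$. For large $m$, the distribution $tP^{(m)}+(1-t)U_m$ lies in $K_j$ for all $t\in[0,s]$. Each output probability is a polynomial in $t$ of degree at most $n$. Since $E(\rho_j)\ge E(\rho)$, Lemma \ref{lem:basic}(a) at $t=1$ gives
\[
\Delta_n(P_X)\le|\mathcal Y|\exp\left(-n\left(E(\rho)-1/m-g_{[0,s]}(1)\right)\right).
\]
Letting $n\to\infty$ and then $s\to1$ proves (a).

\textbf{Converse.} Choose $y$ such that $q:=Q_Y((-\infty,y])\notin\Z[1/k]$. The seed
\[
P_t:=tU_k+(1-t)\,\mathrm{Unif}[0,1]
\]
has $\|P_t\|_\infty=t/k$. Expanding the product measure gives
\[
B_n(t):=P_t^n(f_n\le y)-q=\sum_{j=0}^nb_j\binom njt^j(1-t)^{n-j},\qquad|b_j|\le1 .
\]
Thus $|B_n(t)|\le\Delta_n(P_t)$ on $[0,1]$, and
\begin{equation}
|B_n(z)|\le(|z|+|1-z|)^n\ \text{ on }\C,\qquad k^nB_n(1)\in\Z-k^nq.\label{eq:B}
\end{equation}

The distance from $k^nq$ to $\Z$ does not tend to zero. Indeed, suppose $k^nq=a_n+\epsilon_n$ with $a_n\in\Z$ and $\epsilon_n\to0$. Then eventually $a_{n+1}=ka_n$ and $\epsilon_{n+1}=k\epsilon_n$. This forces $\epsilon_n=0$ and $q\in\Z[1/k]$, a contradiction. So $\limsup_n\frac1n\log|B_n(1)|\ge-\log k$.

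Let $u$ be the upper semicontinuous regularization of $\limsup_n\frac1n\log|B_n|$. It is subharmonic \cite[Sec.~3.4]{ransford}, it lies in $\mathcal U$ by \eqref{eq:B}, and $u(1)\ge-\log k$. For each $t\in(0,1]$ we have $|B_n|\dotle e^{-nE(t/k)}$ pointwise on $[0,t]$. The two parts of Lemma \ref{lem:basic} give $u\le-E(t/k)+g_{[0,t]}$, which proves $(\mathrm C_k)$.
\end{proof}

\begin{rem}
The definition in \cite{yu} allows a sequence of simulators for each $n$ and takes the upper limit of their errors. The converse covers this definition too, because \eqref{eq:B} is preserved under subsequential limits of the polynomials.
\end{rem}

The profile $\log(1/\rho)$ of \cite{yu} satisfies $(\mathrm C_k)$ with $u=\log|z/k|$. It cannot be improved at one value of $\rho$ without a loss elsewhere.

\begin{cor}\label{cor:pareto}
If $E$ is achievable for some finite target and $E(\rho)\ge\log(1/\rho)$ for all $\rho$, then $E(\rho)=\log(1/\rho)$ for all $\rho$.
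\end{cor}

\begin{proof}
Take $u$ from $(\mathrm C_1)$. Then $u\le\log t+g_{[0,t]}$ for every $t$, and letting $t\to0$ in \eqref{eq:green} gives $u(z)\le\log|4z|$. So $u-\log|z|$ is subharmonic and bounded above on $\C\setminus\{0\}$. It is therefore constant, with value $u(1)=0$. Hence $E(t)\le-u(t)=\log(1/t)$.
\end{proof}

\subsection{Seed distributions with min-entropy at least one bit}

Let $e_k(\rho)$ be the supremum of all $c$ such that $c\,1_{(0,\rho]}$ satisfies $(\mathrm C_k)$. That is,
\[
e_k(\rho)=\sup\Big\{-\max_{[0,\min\{1,k\rho\}]}u:\ u\in\mathcal U,\ u(1)\ge-\log k\Big\}.
\]
By Theorem \ref{thm:region}, every finite target satisfies
\begin{equation}
\inf_{k\ge1}e_k(\rho)\ \le\ E^*(\rho,Q_Y)\ \le\ \inf\{e_k(\rho):Q_Y\text{ is not }k\text{-adic}\}.\label{eq:sandwich}
\end{equation}

\begin{thm}\label{thm:high}
Let $k\ge2$ and $\frac1{k+1}\le\rho\le\frac1k$. For every finite target,
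\begin{equation}
E^*(\rho,Q_Y)\ge\min\left\{\log(k+1),\ \log\frac{(1+\sqrt{1-k\rho})^2}{\rho}\right\}.\label{eq:main}
\end{equation}
If $\rho\le\frac{4(k+1)}{(2k+1)^2}$, the first term is the minimum, and equality holds whenever $Q_Y$ is not $(k+1)$-adic. If $\rho\ge\frac{4(k+1)}{(2k+1)^2}$, the second term is the minimum, and equality holds whenever $Q_Y$ is not $k$-adic.
\end{thm}

\begin{proof}
We evaluate the numbers $e_j(\rho)$. If $j\rho\ge1$, the interval in the definition contains $1$. Hence $e_j(\rho)=\log j$, attained by a constant function.

Let $j\ge2$ and $s:=j\rho\le1$. By Lemma \ref{lem:basic}(a),
\begin{equation}
e_j(\rho)\le\log j+g_{[0,s]}(1)=\log\frac{(1+\sqrt{1-j\rho})^2}{\rho}.\label{eq:ej}
\end{equation}
The function $u=g_{[0,s]}-g_{[0,s]}(1)-\log j$ attains this bound, provided that it lies in $\mathcal U$. Since $|z-s|\le(1-s)|z|+s|1-z|$, formula \eqref{eq:green} gives
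\[
e^{u(z)}\le\frac{2(|z|+|z-s|)}{j(1+\sqrt{1-s})^2}\le\frac{2(2-s)}{j(1+\sqrt{1-s})^2}\,(|z|+|1-z|)\le|z|+|1-z| .
\]
So \eqref{eq:ej} is an equality. Its right side decreases in $j$.

For $j=1$, take $u=\log|z-\lambda(1-z)|$ with $\lambda=\rho/(2-\rho)$. Then $u\in\mathcal U$, $u(1)=0$, and $u\le\log\lambda$ on $[0,\rho]$. Thus, for every $\rho\in(0,1)$,
\begin{equation}
e_1(\rho)\ge\log(2/\rho-1).\label{eq:e1}
\end{equation}
For $\rho\le1/k$ this is at least $\log(2k-1)\ge\log(k+1)$.

It follows that $\inf_je_j(\rho)=\min\{e_{k+1}(\rho),e_k(\rho)\}$, which is the right side of \eqref{eq:main}. With $v=\sqrt{1-k\rho}$ we have $e_k(\rho)=\log\left(k\frac{1+v}{1-v}\right)$. This equals $\log(k+1)$ at $v=1/(2k+1)$, which gives the stated threshold. Now apply \eqref{eq:sandwich}.
\end{proof}

The proof gives functions $u$ that reach the right side of \eqref{eq:main}, so this exponent is itself achieved. The case $k=2$ is the first example in the Introduction, since $12/25=0.48$.

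\subsection{Seed distributions with min-entropy less than one bit}

For $\rho>1/2$ we need $e_1(\rho)$. Here the upper bound defining $\mathcal U$ is an active constraint, and we have a free boundary problem. We solve it together with the version needed for coins in Section \ref{sec:coin}. Put $I_\pi(\rho):=[0,\rho]$ for $0<\rho<1$ and $I_{\pi/2}(\rho):=[1-\rho,\rho]$ for $1/2<\rho<1$. For $\ell\in\{\pi,\pi/2\}$ define
\[
\gamma_\ell(\rho):=\sup\Big\{-\max_{I_\ell(\rho)}u:\ u\in\mathcal U,\ u(1)=0\Big\}.
\]
This function is non-increasing in $\rho$, and $e_1=\gamma_\pi$.

\begin{prop}\label{prop:free}
Let $\ell\in\{\pi,\pi/2\}$. For each $a\in(0,1)$ there is a unique $b>a$ such that, with $D(t):=\sqrt{|(a^2-t^2)(b^2-t^2)|}$,
\begin{equation}
\int_0^a\frac{ab\artanh t}{t\,D(t)}\,dt=\frac{\pi\ell}2 .\label{eq:b}
\end{equation}
Put
\begin{align}
\rho(a)&:=\cos^2\left(\frac1\pi\int_0^a\frac{(ab-t^2)\artanh t}{t\,D(t)}\,dt\right),\nonumber\\
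c(a)&:=a\artanh a+\frac12\log(1-a^2)+\frac2\pi\int_a^b\!\!\int_0^a\frac{D(x)\,t\artanh t}{D(t)\,(x^2-t^2)}\,dt\,dx .\label{eq:c}
\end{align}
Then $\gamma_\ell(\rho(a))=c(a)$. If $\rho\in(1/2,1)$ is not of the form $\rho(a)$, then $\gamma_\ell(\rho)\ge\log2$. Moreover, $\gamma_\ell(\rho)\sim\frac{\pi^2}2(1-\rho)$ as $\rho\to1$.
\end{prop}

The proof is in Appendix \ref{app:free}. The proposition determines $\min\{\log2,\gamma_\ell(\rho)\}$ for all $\rho\in(1/2,1)$. In this range $e_k(\rho)=\log k$ for $k\ge2$, so \eqref{eq:sandwich} gives the following result.

\begin{thm}\label{thm:low}
For $1/2<\rho<1$ and every finite target,
\[
E^*(\rho,Q_Y)\ge\min\{\log2,\ \gamma_\pi(\rho)\}.
\]
Equality holds if $\gamma_\pi(\rho)\le\log2$ or $Q_Y$ is not $2$-adic. In particular, for every finite target,
\[
E^*(\rho,Q_Y)\sim\frac{\pi^2}{2}(1-\rho)\qquad\text{as }\rho\to1 .
\]
\end{thm}

By Theorems \ref{thm:high} and \ref{thm:low} and by \eqref{eq:e1}, $E^*(\rho,Q_Y)>\log(1/\rho)$ whenever $1/\rho$ is not an integer. Corollary \ref{cor:pareto} then shows that no sequence of simulators is optimal for all $\rho$ at once.

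\begin{rem}\label{rem:finite}
Fix $m\ge2\lfloor1/\rho\rfloor+1$. Both theorems remain true, at this $\rho$, if $E^*(\rho,Q_Y)$ is replaced by the minimax exponent
\[
\liminf_{n\to\infty}-\frac1n\log\ \inf_{f_n}\ \max_{P\text{ on }[m]:\ \|P\|_\infty\le\rho}\Delta_n(P).
\]
Achievability is the first step in the proof of Theorem \ref{thm:region}. In the converse for an index $j<1/\rho$, replace $\mathrm{Unif}[0,1]$ by the uniform distribution on $\lceil1/\rho\rceil$ further letters. For $j=\lceil1/\rho\rceil$, use the single seed $U_j$.
\end{rem}

\section{Simulating a Random Variable from a Biased Coin}\label{sec:coin}

We now turn to von Neumann's source. For $1/2<\rho<1$ let
\[
\Delta_n^*:=\inf_{f_n}\max_{1-\rho\le p\le\rho}\Delta_n(\mathrm{Bern}(p)),\qquad E^*_{\rm coin}(\rho,Q_Y):=\liminf_{n\to\infty}-\frac1n\log\Delta_n^* .
\]

\begin{thm}\label{thm:coin}
For every finite target, $E^*_{\rm coin}(\rho,Q_Y)\ge\min\{\log2,\gamma_{\pi/2}(\rho)\}$. Equality holds if $\gamma_{\pi/2}(\rho)\le\log2$ or $Q_Y$ is not $2$-adic.
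\end{thm}

\begin{proof}
Let $0\le c<\min\{\log2,\gamma_{\pi/2}(\rho)\}$. Apply Proposition \ref{prop:round} with $m=2$, the given set of coins, and the number $c$. For $S=\{1,2\}$ take $(z_1z_2)^N$, whose norm is at most $1$ because $c\le\log2$. For $S=\{i\}$ take $h_N(z_i,z_{3-i})$ from Lemma \ref{lem:forms} with $k=1$. This proves the lower bound.

The converse in Theorem \ref{thm:region}, with $k=1$, $P_t=\mathrm{Bern}(t)$ and the interval $[1-\rho,\rho]$, gives $E^*_{\rm coin}\le\gamma_{\pi/2}(\rho)$. If $Q_Y$ is not $2$-adic, the fair coin alone gives $E^*_{\rm coin}\le\log2$.
\end{proof}

For a fair bit, parity has error $\frac12(2\rho-1)^n$. As $\rho\to1$ its exponent is asymptotic to $2(1-\rho)$, compared with the optimal $\frac{\pi^2}2(1-\rho)$. For $\rho<3/4$, however, its exponent exceeds $\log2$. So the arithmetic condition in Theorem \ref{thm:coin} cannot be dropped. We can say exactly when parity is optimal.

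\begin{thm}\label{thm:parity}
Let $Q_Y$ be uniform on $\{0,1\}$, let $1/2<\rho<1$, and put $\kappa:=\rho(1-\rho)/(2\rho-1)^2$. If $\kappa$ is an algebraic integer whose other conjugates, if any, lie in $[-1/4,0]$, then $\Delta_n^*=\frac12(2\rho-1)^n$ for every $n$. Otherwise $E^*_{\rm coin}(\rho,Q_Y)>-\log(2\rho-1)$.
\end{thm}

In the first case $\kappa$ is $1$ or a Pisot number. For example, parity is optimal for $p\in[1/3,2/3]$, where $\kappa=2$. It is exponentially suboptimal for $p\in[0.33,0.67]$.

\begin{proof}
We may assume that $f_n$ takes values in $\{0,1\}$, by replacing it with $1\{f_n>0\}$. Its error is $|B(p)|/2$, where
\[
B(p):=2\Pr(f_n=0)-1=\sum_jb_jp^j(1-p)^{n-j}.
\]
The possible coefficients are exactly the integers with $|b_j|\le\binom nj$ and $b_j\equiv\binom nj\pmod2$. Write
\[
B(p)=(2p-1)^nG\Big(\frac p{2p-1}\Big),\qquad G(x):=\sum_j(-1)^{n-j}b_jx^j(1-x)^{n-j}.
\]
Then $G\in1+2\Z[x]$ and $|G|\le1$ on $[0,1]$. The endpoints $p=\rho$ and $p=1-\rho$ correspond to $x=\beta:=\rho/(2\rho-1)>1$ and $x=1-\beta$.

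The set $\Sigma:=[0,1]\cup\{\beta,1-\beta\}$ is the full preimage of $[-1/4,0]\cup\{\kappa\}$ under $x\mapsto x(x-1)$. Hence the condition on $\kappa$ holds if and only if $\beta$ is an algebraic integer with all conjugates in $\Sigma$. The same is true with $1-\beta$ in place of $\beta$.

Suppose the condition holds. Then $G(\beta)\ne0$, since $1/2$ is not an algebraic integer. The product of $G$ over the conjugates of $\beta$ is thus a non-zero integer. The conjugates in $[0,1]$ contribute factors of modulus at most $1$, so $\max\{|G(\beta)|,|G(1-\beta)|\}\ge1$. Therefore $\Delta_n^*\ge\frac12(2\rho-1)^n$.

Suppose the condition fails. Then $0$ and $1$ are the only algebraic integers with all conjugates in $\Sigma$, since for any other one in $[0,1]$ the norm of $x(1-x)$ would lie in $(0,1)$. We use Fekete's theorem \cite{ferguson,berger}: on a compact set $\Sigma\subset\R$ of logarithmic capacity less than $1$, a continuous real function is a uniform limit of integer polynomials if and only if it agrees with some integer polynomial on the set of algebraic integers having all conjugates in $\Sigma$. Our $\Sigma$ has capacity $1/4$. So there is $h\in\Z[x]$ close to $1$ on $[0,1]$ and close to $-1/(2\kappa)$ at $\beta$ and $1-\beta$.

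Put $G:=1-2x(1-x)h$. Then $|G|<1$ at $\beta$ and $1-\beta$, while $h$ and $1+G$ are positive on $[0,1]$. By P\'olya's theorem, used for a similar purpose in \cite{mp}, a polynomial that is positive on $[0,1]$ has non-negative coefficients in the basis $x^j(1-x)^{n-j}$ for all large $n$. So $1\pm G$ have non-negative coefficients, and $G$ comes from a simulator for every large $n$.

With $d=\deg G$, the corresponding $B$ is $(2p-1)^{n-d}$ times a fixed polynomial, whose modulus at $p=\rho$ and $p=1-\rho$ is less than $(2\rho-1)^d$. Hence $\max_{[1-\rho,\rho]}|B|<(2\rho-1)^n$ for some $n$. Taking the parity of the outputs of $i$ independent blocks replaces $B$ by $B^i$, which gives a strictly larger exponent.
\end{proof}

\section{Concluding Remarks}

For continuous targets, \cite{yu} shows that ignorance of a discontinuous seed costs nothing in the exponent, and that one simulator is optimal for all such seeds. Both statements fail for finite targets. By \cite[Prop.~2.3]{yu}, a known finitely supported seed with $\|P_X\|_\infty\le\rho$ has exponent at least $\log\lceil1/\rho\rceil$. On the flat steps of Table \ref{tab}, a universal simulator reaches this value. Inside the arcs, for the targets listed there, none does. The second statement fails by Corollary \ref{cor:pareto}.

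When a target is $k$-adic for the index $k$ that governs the given $\rho$, we have only the bounds \eqref{eq:sandwich}. For a fair bit this leaves open the steps and arcs of even index. Theorem \ref{thm:parity} suggests that algebraic seeds enter the answer there. We have also not estimated the $o(n)$ terms or the cost of computing the simulators.

\appendix

\section{Proof of Proposition \ref{prop:round}}\label{app:round}

Let $L:=z_1+\dots+z_m$. For a vector $T$ of letter counts with sum $n$, the coefficient $\binom nT$ of $z^T$ in $L^n$ is the size of the type class. Suppose $A_y$, $y\in\mathcal Y$, are forms with non-negative integer coefficients and $\sum_yA_y=L^n$. Splitting each type class according to these coefficients defines a simulator whose output probabilities are $A_y(P)$. So we must round $Q_Y(y)L^n$ to an integer form with a small error on each $K_j$, while keeping the coefficients non-negative.

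We first ignore non-negativity. The induction below adapts to the faces of the simplex an argument used for the arithmetic Nakai--Moishezon theorem of Zhang \cite{zhang}.

\begin{lem}\label{lem:cover}
Every form of degree $n$ is within $e^{o(n)}$ of an integer form in the norm $\|\cdot\|$, uniformly over all forms.
\end{lem}

\begin{proof}
For a monomial ideal $J\subseteq\R[z]$ let
\[
\tau_n(J):=\sup_F\inf_{A,H}\|F-A-H\|<\infty,
\]
where $F,A,H$ are forms of degree $n$, $A$ has integer coefficients, and $H\in J$. Fix $\epsilon>0$. We show that $\tau_n(J)=O(e^{\epsilon n})$ for every $J$. The lemma is the case $J=0$.

Suppose not. Since $\R[z]$ is Noetherian, there is a maximal counterexample $J$. It does not contain a power of every variable, since then $\tau_n(J)=0$ for large $n$. So there is a maximal non-empty set $S$ such that no power of $z_S$ lies in $J$. By maximality, there is $a\ge1$ with $(z_Sz_i)^a\in J$ for all $i\notin S$. Hence
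\begin{equation}
z_S^a\,r_S^{am}\in J.\label{eq:nil}
\end{equation}

Fix $N$ such that $G:=G_{S,N}$ has $\|G\|\le e^{\epsilon N|S|/2}$. The form $G':=z_S^N-G$ is divisible by $r_S$. For $l\ge am$, expand $z_S^{Nl}=(G+G')^l$ and use \eqref{eq:nil}:
\[
z_S^{a+Nl}\equiv\widetilde G:=z_S^a\sum_{i<am}\binom liG^{l-i}G'^{\,i}\pmod J .
\]
We have $\|\widetilde G\|=O(l^{am}e^{\epsilon Nl|S|/2})$. Fix $l$ so large that $\|\widetilde G\|\le\frac12e^{\epsilon b}$, where $b:=(a+Nl)|S|$. The ideal $J':=J+(z_S^{a+Nl})$ is strictly larger than $J$, so $\tau_n(J')=O(e^{\epsilon n})$.

Let $F$ have degree $n\ge b$. Rounding modulo $J'$ gives $F\equiv A+z_S^{a+Nl}F'+R$ modulo $J$, with $A$ an integer form and $R$ the rounding error. Rounding $F'$ modulo $J$ gives $F'\equiv A'+R'$. Then
\[
F\equiv\left(A+z_S^{a+Nl}A'\right)+R+\widetilde GR'\pmod J .
\]
Taking the errors $R$ and $R'$ as small as possible, we obtain
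\[
\tau_n(J)\le\tau_n(J')+\tfrac12e^{\epsilon b}\,\tau_{n-b}(J).
\]
Thus $e^{-\epsilon n}\tau_n(J)$ is bounded, a contradiction.
\end{proof}

The type classes of nearly constant sequences are too small to absorb the changes made in Lemma \ref{lem:cover}. The next lemma lets us compensate for their rounding errors using only large type classes. For small $\eta>0$ put $M:=\lfloor\eta n\rfloor$ and $d:=n-mM$. Call a monomial \emph{mixed} if at least two of its exponents are at least $M$.

\begin{lem}\label{lem:vertex}
Let $\epsilon>0$. For every sufficiently small $\eta>0$, all large $n$ and each $i\in[m]$, there is a form $W_i$ of degree $d$ such that
\begin{itemize}
\item[(i)] $W_i-z_i^d$ contains only mixed monomials;
\item[(ii)] $\|W_i-z_i^d\|_0\dotle2^{-M}$;
\item[(iii)] $\max_{K_j}|W_i|\le e^{-(c_j-\epsilon)n}$ for all $j$.
\end{itemize}
\end{lem}

\begin{proof}
Write $x=z_i$, $r=r_{\{i\}}$ and $G_{\{i\},N}=h_N(x,r)$. Then $|h_N(x,r)|\le e^{o(N)}(|x|+|r|)^N$. Also $|h_N(t,1-t)|\le e^{-c_jN+o(N)}$ on the non-degenerate interval $I_j:=\{P(i):P\in K_j\}$. With $\lambda=t+\omega(1-t)$ we have
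\[
h_N(t,\omega(1-t))=\lambda^Nh_N(t/\lambda,1-t/\lambda).
\]
By Lemma \ref{lem:basic}(a), we can therefore fix $\delta\in(0,1/2)$ such that $c_j\delta\le\epsilon/3$ for all $j$ and, for large $N$,
\begin{equation}
|h_N(t,\omega(1-t))|\le e^{-(c_j-\epsilon/3)N}\qquad(t\in I_j,\ |\omega-1|=\delta).\label{eq:near}
\end{equation}

The map $\zeta=1/(1-\omega)$ sends $\{|\omega|\ge1+\delta\}\cup\{\infty\}$ onto a closed disc with real centre $\zeta_0$ that does not contain $1$. For a large fixed $l$, the rational function
\[
R(\omega):=\zeta\left(\frac{\zeta-\zeta_0}{1-\zeta_0}\right)^l
\]
thus satisfies $|R|\le1/2$ for $|\omega|\ge1+\delta$. Its only pole is $\omega=1$, and $R(0)=1$, $R(\infty)=0$.

Put $N:=\lfloor d/(1+\delta)\rfloor$ and $H(x,r):=x^{d-N}h_N(x,r)$. Define
\begin{align}
W_i&:=-\frac1{2\pi\ii}\oint_{|\omega-1|=\delta}H(x,\omega r)R(\omega)^{mM}\frac{d\omega}\omega\label{eq:inner}\\
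&\phantom{:}=x^d-\frac1{2\pi\ii}\oint_{|\omega|=1+\delta}H(x,\omega r)R(\omega)^{mM}\frac{d\omega}\omega .\label{eq:outer}
\end{align}
The two expressions agree by the residue theorem, and $W_i$ has real coefficients.

Since $R^{mM}=O(\omega^{-mM})$ at infinity, the integral in \eqref{eq:outer} kills all terms of degree less than $mM$ in $r$. So $W_i-x^d$ is divisible by $x^{d-N}r^{mM}$. For small $\eta$ we have $d-N\ge M$, which gives (i).

On $|\omega|=1+\delta$, the weighted arithmetic--geometric mean inequality gives
\[
|H(x,\omega r)|\le e^{o(n)}|x|^{d-N}\left(|x|+(1+\delta)|r|\right)^N\le e^{o(n)}(|x|+|r|)^d .
\]
With \eqref{eq:outer} this gives (ii).

Finally, \eqref{eq:near} and \eqref{eq:inner} give $|W_i|\le C^{mM}e^{-(c_j-\epsilon/3)N}$ on $K_j$, where $C:=\max_{|\omega-1|=\delta}|R|$ does not depend on $\eta$. Since $(1-\delta)(1-m\eta)n-1\le N\le n$, (iii) holds for small $\eta$.
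\end{proof}

We now construct the forms $A_y$. Fix $\epsilon>0$, and take $\eta<1/m$ as in Lemma \ref{lem:vertex} with $2\eta c_j<\epsilon$ for all $j$. Let $\mathcal M$ be the span of the mixed monomials of degree $n$. Each element of $\mathcal M$ can be written as $\sum_{i<i'}(z_iz_{i'})^MF_{ii'}$. Round each $F_{ii'}$ by Lemma \ref{lem:cover}, and note that $\|z_iz_{i'}\|_0=1/4$. This writes the element as an integer form in $\mathcal M$ plus an error $H\in\mathcal M$ with
\begin{equation}
\|H\|_0\dotle4^{-M},\qquad\max_{K_j}|H|\dotle e^{-c_j(n-2M)}.\label{eq:bulk}
\end{equation}

For each non-mixed monomial $z^T$, choose non-negative integers $a_y(T)$ with
\[
\sum_ya_y(T)=\binom nT,\qquad\Big|a_y(T)-Q_Y(y)\binom nT\Big|\le1 .
\]
Let $A_y^0:=\sum a_y(T)z^T$, summed over these monomials. Every non-mixed monomial is divisible by some $z_i^d$. So the non-mixed part of $Q_Y(y)L^n-A_y^0$ is $\sum_iz_i^dF_{y,i}$, where each $F_{y,i}$ has coefficients in $[-1,1]$ and hence $\|F_{y,i}\|_0\le1$. By (i),
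\[
Q_Y(y)L^n-A_y^0-\sum_iW_iF_{y,i}\in\mathcal M .
\]
Round this element of $\mathcal M$ and add the result to $A_y^0$. We obtain an integer form $A_y$, with non-mixed coefficients $a_y(T)$, such that
\begin{equation}
Q_Y(y)L^n-A_y=\sum_iW_iF_{y,i}+H_y ,\label{eq:error}
\end{equation}
where $H_y$ satisfies \eqref{eq:bulk}. By (iii), $\max_{K_j}|Q_Y(y)-A_y|\dotle e^{-(c_j-\epsilon)n}$.

It remains to check the signs. The mixed part of \eqref{eq:error} is $F:=\sum_i(W_i-z_i^d)F_{y,i}+H_y$, and $\|F\|_0\dotle2^{-M}$ by (ii). Cauchy's estimate on the torus $|z_i|=T_i/n$ and the usual bound on type classes \cite{ck} show that the coefficient of $z^T$ in $F$ has modulus at most
\[
\|F\|_0\prod_{i:T_i>0}(n/T_i)^{T_i}\le(n+1)^m\binom nT\|F\|_0 .
\]
So the mixed coefficients of $A_y$ are $(Q_Y(y)+o(1))\binom nT$, uniformly in $T$.

Keep these forms for all but one $y$, and define the last one by $\sum_yA_y=L^n$. It also has non-mixed coefficients $a_y(T)$, mixed coefficients $(Q_Y(y)+o(1))\binom nT$, and the same exponential error bound. For large $n$ all coefficients are non-negative, so we have a simulator with $\max_{K_j}\Delta_n\dotle e^{-(c_j-\epsilon)n}$. Letting $\epsilon$ tend to zero slowly with $n$ completes the proof. \qed

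\section{Proof of Lemma \ref{lem:forms}}\label{app:forms}

The function
\[
v(x):=\log|1+kx|+u\Big(\frac{kx}{1+kx}\Big)
\]
is subharmonic for $x\ne-1/k$ and is at most $\log(1+k|x|)$. So it extends subharmonically to $\C$. With $\zeta=1/x$,
\[
v(x)-\log|x|=\log|k+\zeta|+u\left(k/(k+\zeta)\right),
\]
which is subharmonic near $\zeta=0$. Its mean over $|x|=R$ therefore tends to $v_\infty:=\log k+u(1)\ge0$ as $R\to\infty$. By Jensen's formula, the Riesz measure $\nu$ of $v$ is a probability measure with $\int\log(1+|\lambda|)\,d\nu<\infty$. The Riesz decomposition and Liouville's theorem give
\[
v(x)=v_\infty+\int\log|x-\lambda|\,d\nu(\lambda).
\]

Let $\lambda_1,\lambda_2,\dots$ be i.i.d.\ with law $\nu$, and put $h_N(x,r):=\prod_{j\le N}(x-\lambda_jr)$. For fixed $(x,r)$ with $r\ne0$ and $kx+r\ne0$, the strong law of large numbers gives, almost surely,
\begin{equation}
\lim_N\frac1N\log|h_N(x,r)|\le\log|kx+r|+u\Big(\frac{kx}{kx+r}\Big)\le\log(k|x|+|r|).\label{eq:lln}
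\end{equation}
By Fubini's theorem we can fix a realization such that \eqref{eq:lln} holds for almost every $(x,r)\in\C^2$ and at $(t/k,1-t)$ for almost every $t\in[0,1]$, and such that $\frac1N\sum_{j\le N}\log(1+|\lambda_j|)$ is bounded.

The second bound in the lemma now follows from Lemma \ref{lem:basic}(b). For the first, the functions $\frac1N\log|h_N|$ are locally uniformly bounded above. By dominated convergence, the positive part of $\frac1N\log|h_N|-\log(k|x|+|r|)$ tends to zero in $L^1$ on a neighbourhood of $\{k|x|+|r|=1\}$. The sub-mean inequality on small balls then gives $|h_N|\le e^{o(N)}$ uniformly on this set. Finally, replace each coefficient of $h_N$ by its real part. This preserves $h_N(x,0)=x^N$ and both bounds. \qed

\section{Proof of Proposition \ref{prop:free}}\label{app:free}

We use the hodograph method, familiar from seepage problems \cite{pk}: the position is sought as an analytic function of the gradient. Put $z=\cos^2(\phi/2)$ with $\phi=\xi+\ii y$. Then $|z|+|1-z|=\cosh y$, so the upper bound defining $\mathcal U$ becomes $\log\cosh y$.

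The left side of \eqref{eq:b} is continuous and strictly decreasing in $b$. It tends to $\infty$ as $b\downarrow a$, and to $\frac\pi2\arcsin a<\frac{\pi\ell}2$ as $b\to\infty$. Hence $b$ exists, is unique, and is continuous in $a$.

\textbf{A conformal map.} For $\sigma$ in the lower half-plane $\mathbb H^-$ define
\[
\Phi(\sigma):=\ell-\frac2\pi\sqrt{(a^2-\sigma)(b^2-\sigma)}\int_0^a\frac{t\artanh t}{D(t)}\,\frac{dt}{t^2-\sigma},
\]
where the root is positive for real $\sigma<a^2$. In the variable $\tau=t^2$, the integral is a Cauchy integral whose density is $(a^2-\tau)^{-1/2}$ times a H\"older function vanishing at $0$. By the Plemelj formulas and their endpoint versions \cite{musk}, $\Phi$ extends continuously to the real axis, with
\begin{equation}
\im\Phi=0\ \text{ off }(0,b^2),\qquad\im\Phi=\artanh\sqrt\sigma\ \text{ on }[0,a^2],\qquad\re\Phi=\ell\ \text{ on }[a^2,b^2].\label{eq:bv}
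\end{equation}
It is also analytic at $\infty$. By \eqref{eq:b}, $\Phi(0)=0$ and
\[
\phi_0:=\Phi(\infty)=\ell-\frac2\pi\int_0^a\frac{t\artanh t}{D(t)}\,dt=\frac2\pi\int_0^a\frac{(ab-t^2)\artanh t}{t\,D(t)}\,dt\in(0,\ell).
\]
Thus $\rho(a)=\cos^2(\phi_0/2)$.

Take $\sqrt\sigma$ in the fourth quadrant and let $\Psi:=\Phi-\ii\artanh\sqrt\sigma$. This function is real on $(-\infty,a^2]$. Its imaginary part is at most $0$ on $[b^2,\infty]$ and tends to $-\infty$ at $\sigma=1$. On $(a^2,b^2)\setminus\{1\}$ the real part is locally constant, so $\im\Psi$ extends harmonically across this set by even reflection and cannot have its maximum there. Hence $\im\Psi<0$ in $\mathbb H^-$. By reflection, $\Psi$ is analytic and strictly increasing on $(-\infty,a^2)$.

It follows that $\Gamma:=\Phi([0,a^2])$ is the graph
\[
\xi=\chi(y):=\Psi(\tanh^2y),\qquad0\le y\le y_0:=\artanh a ,
\]
where $\chi$ increases from $0$ to $\ell$ and $\chi(y)=O(y^2)$ as $y\to0$. Let
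\[
\Omega:=\{\xi+\ii y:\ 0<y<y_0,\ \chi(y)<\xi<\ell\}.
\]
By \eqref{eq:bv}, the boundary values of $\Phi$ run along $\Gamma$, then within the line $\xi=\ell$ to the point $\ell$, and then within the real line to $0$. By the argument principle, $\Phi$ takes each value in $\Omega$ once, and takes no value outside the union of $\overline\Omega$ and these two lines. Since $\Phi$ is open, it maps $\mathbb H^-$ conformally onto the Jordan domain $\Omega$. By Carath\'eodory's theorem it is a homeomorphism of the closures. In particular, it maps $[-\infty,0]$ onto $[0,\phi_0]$ and $[b^2,\infty]$ onto $[\phi_0,\ell]$.

\textbf{The extremal function.} Let $s(\phi):=\sqrt{\Phi^{-1}(\phi)}$. It is continuous on $\overline\Omega\setminus\{\phi_0\}$ and is $O(|\phi-\phi_0|^{-1/2})$ near $\phi_0$. So
\[
V(\phi):=\im\int_0^\phi s(\phi')\,d\phi'
\]
is harmonic in $\Omega$ and continuous on $\overline\Omega$. In $\Omega$ we have $V_\xi=\im s<0$ and $V_y=\re s>0$. On the boundary:
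\begin{itemize}
\item On $\Gamma$, $s=\tanh y$. So $V$ and its gradient agree there with $\log\cosh y$ and its gradient. Since $V_\xi<0$, we get $V<\log\cosh y$ on $\overline\Omega\setminus\Gamma$.
\item On $(0,\phi_0)$, $V_y=0$. On the side $\xi=\ell$, $V_\xi=0$.
\item On $(\phi_0,\ell]$, $V_\xi=0$ and $V_y>0$. So $V$ equals a constant $-c$ there.
\end{itemize}
Along the side $\xi=\ell$, $s$ decreases from $b$ to $a$ as $y$ goes from $0$ to $y_0$. Integration by parts gives
\begin{equation}
c+\log\cosh y_0=\int_0^{y_0}s\,dy=ay_0+\int_a^b\im\Phi(x^2)\,dx .\label{eq:cc}
\end{equation}
Inserting the definition of $\Phi$ shows that $c=c(a)$.

Set $V=\log\cosh y$ on the rest of the half-strip $[0,\ell]\times[0,\infty)$. Extend $V$ to $\C$ by even reflections in the real axis and in the lines $\xi\in\ell\Z$. The result is continuous and at most $\log\cosh y$. It is $C^1$ across $\Gamma$ and the vertical lines, it is subharmonic on each side of them, and the jump of $V_y$ across the real axis is non-negative. By Green's formula, $V$ is subharmonic away from the reflected copies of $0$, $\phi_0$, $\ell$ and $\ell+\ii y_0$. These isolated points are removable by continuity.

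Since $V$ is even and $2\pi$-periodic, $V(\phi)=u(\cos^2(\phi/2))$ for some continuous $u\in\mathcal U$. We have $u(1)=0$ and $u=-c$ on $I:=I_\ell(\rho(a))$. Hence $\gamma_\ell(\rho(a))\ge c$.

\textbf{Optimality.} Let $\tilde u\in\mathcal U$ satisfy $\max_I\tilde u<-c$. We show that $\tilde u(1)<0$. The function $u$ is harmonic on the bounded open set
\[
\mathcal O:=\{z:u(z)<\log(|z|+|1-z|)\}\setminus I,
\]
and $\tilde u\le u$ outside $\mathcal O$. By the maximum principle, $\tilde u\le u$ everywhere. The inequality is strict on each component of $\mathcal O$ whose boundary meets $I$, in particular on the one containing the image of $\Omega$.

Put $\widetilde V(\phi):=\tilde u(\cos^2(\phi/2))$. Because $\chi(y)=O(y^2)$, the sector $\{|\arg\phi|\le\pi/3,\ 0<|\phi|\le r_0\}$ is mapped into that component for small $r_0$. So $\widetilde V-V$ has a negative maximum on the outer arc of the sector. By the maximum principle, $\widetilde V-V\le-\delta\re\phi^{3/2}$ in the sector for some $\delta>0$. Since $\widetilde V\le V\le y^2/2$ everywhere, the mean of $\widetilde V$ over $|\phi|=r$ is at most $r^2/2-\delta'r^{3/2}$ with $\delta'>0$. This is negative for small $r$, so $\tilde u(1)=\widetilde V(0)<0$. Therefore $\gamma_\ell(\rho(a))=c(a)$.

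\textbf{The range of the parameters.} By \eqref{eq:b},
\[
\frac{\pi\ell}2\le\artanh a\int_0^a\frac{b\,dt}{D(t)} .
\]
The last integral depends only on $\lambda:=b/a$ and is bounded when $\lambda$ stays away from $1$. So $\lambda\to1$ as $a\to0$. Dominated convergence then gives
\[
\phi_0=\frac{2a}\pi\int_0^1\frac{\artanh(at)}{at}\,\frac{\lambda-t^2}{\sqrt{(1-t^2)(\lambda^2-t^2)}}\,dt\sim\frac{2a}\pi ,
\]
and hence $1-\rho(a)\sim a^2/\pi^2$. The last integral in \eqref{eq:cc} lies between $0$ and $(b-a)y_0=o(a^2)$, so $c(a)\sim a^2/2$. Since $\rho(a)$ is continuous, every $\rho$ near $1$ equals $\rho(a)$ for some small $a$. This proves $\gamma_\ell(\rho)\sim\frac{\pi^2}2(1-\rho)$.

Finally, the values $\rho(a)$ fill an interval with right endpoint $1$. If $\rho\in(1/2,1)$ is not among them, it lies below all of them, and so $\gamma_\ell(\rho)\ge\sup_ac(a)$. The double integral in \eqref{eq:c} is non-negative, and the sum of the other two terms tends to $\log2$ as $a\to1$. Hence $\gamma_\ell(\rho)\ge\log2$. \qed

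\end{document}
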